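# Solving One-Sided Partially Observable Pursuit-Evasion Games in Time Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Search and patrolling tasks can last very long, and their models then have a discount factor $\gamma$ close to one. We study discounted pursuit-evasion games on an $n$-vertex graph in which the evader sees the $N$ units of the pursuer but is not seen by them. The value iteration of Horák and Bošanský guarantees error $\varepsilon$ after about $\log(1/\varepsilon)/(1-\gamma)$ iterations. We show that a single linear program of size $\big(nN\varepsilon^{-1}\log\frac{2}{1-\gamma}\big)^{O(n^5)}$ gives the value within $\varepsilon$ at every belief, together with an $\varepsilon$-optimal strategy of the pursuer. The method applies to all discounted stochastic games between a blind player and a fully informed one. For any fixed number of hidden states it is a fully polynomial-time approximation scheme, with $\gamma$ written in binary. We show that (1) a randomized automaton with polylogarithmically many states can follow the belief, and (2) the same automaton can round the $\alpha$-vectors of a strategy without accumulating error.

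## 1 Introduction

A team that guards a building or a network often has to find an intruder who can watch its movements. Horák and Bošanský [14] model this as a game on a graph with $n$ vertices. The $N$ units of the *pursuer* and the *evader* move simultaneously, and only the evader observes her opponent. A capture in round $t$ is worth $\gamma^t$ to the pursuer.

Their main theorem says that value iteration on piecewise linear convex functions of the belief converges to the value of the game, with error at most $\gamma^t$ after $t$ iterations. This guarantee needs a number of iterations proportional to the *horizon* $1/(1-\gamma)$, and every iteration may enlarge the set of $\alpha$-vectors. Rounding to a grid controls that growth. It introduces an error in every round, however, so the usual analysis requires a grid whose size is polynomial in the horizon.

We reduce the dependence on the horizon from polynomial to polylogarithmic, while the dependence on the accuracy stays polynomial. Our algorithm computes the whole value function within $\varepsilon$, and an $\varepsilon$-optimal strategy of the pursuer, in time
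$$\Big(\frac{nN}{\varepsilon}\log\frac{2}{1-\gamma}\Big)^{O(n^5)}$$
times a polynomial in the input length (Theorem 3). It needs no mixing or ergodicity assumption, and it also covers random transitions and unreliable detection.

The proof has three parts. (1) A product of $T$ stochastic matrices of fixed dimension can be followed with small relative error by an automaton with $(\log T)^{O(1)}$ states, even if the matrices are chosen by someone who watches the automaton (Section 2.1). (2) Applying this automaton to beliefs shows that both players have near-optimal strategies with polylogarithmically many memory states (Section 2.2). (3) Applying it to the gaps between the coordinates of $\alpha$-vectors moves such a strategy onto an explicit grid, where a linear program finds it (Section 3). We also show that the resulting $O(\log\log\frac1{1-\gamma})$ bits of memory are necessary in our class of games.

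The exponent is large, so the gain is asymptotic and concerns horizons that are long compared with $1/\varepsilon$. The Appendix contains the longer proofs and the computation of the evader's strategy.

### 1.1 Related Work

Horák, Bošanský, Kovařík and Kiekintveld [15] extend [14] to one-sided games with general observations and develop heuristic search value iteration for them. Tomášek et al. [22] treat the shortest-path objective. For a single player, grid and point-based methods have explicit error bounds [16, 17, 20], which require a mesh that shrinks polynomially with $1-\gamma$. Unlike ours, these methods allow informative observations. We know of no earlier running time that is polynomial in $1/\varepsilon$ and subpolynomial in $1/(1-\gamma)$ for each fixed number of hidden states, even for general blind Markov decision processes (MDPs).

Without discounting, the value of a blind MDP cannot be approximated by any algorithm [18]. Chatterjee, Lurie, Saona and Ziliotto [6, 7] recover approximability for blind and hidden stochastic games under ergodicity or Doeblin conditions. Those conditions make the belief forget its past, which need not happen in our games.

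For fully observed games, polynomial algorithms for a fixed number of states are due to Hansen et al. [13]. Asadi et al. [4], building on work of OpenAI, recently obtained polynomial-time approximation for any number of states. These results need a finite state space and do not apply directly to beliefs. Logarithmically many memory states suffice in fully observed games with average payoff [12].

Several ideas in our proofs come from earlier work. Unbiased rounding to floating-point numbers is Morris's approximate counting [19], which is known to withstand adversaries who see the counter [2]. Lemma 1 adapts the random-restriction and collision argument for constant-width branching programs [5, 8, 21]. Using promised payoffs as a state goes back to Abreu, Pearce and Stacchetti [1]. Transforming values by a convex function and then rounding the gaps between them appears in [3, 4] for a fixed vector of values. Here the rounding must be repeated in every round of play.

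## 2 Games with a blind pursuer

We use only one feature of pursuit-evasion: the pursuer observes nothing before the game ends.

**Definition 1.** A *blind game* has a set $V$ of $n$ hidden states and two absorbing states $\top,\bot$. We write $W=V\cup\{\top,\bot\}$. The pursuer has a finite set $S$ of positions. In position $s$ he chooses an action $a\in A(s)$, which takes him to a position $a^+$. At the same time the evader, in state $i\in V$, chooses $e\in E(i)$. All action sets are finite and nonempty. The next state is drawn from $K(\cdot\mid a,i,e)\in\Delta(W)$, where
$$K(V\mid a,i,e)\le\gamma<1 .$$
The initial state is drawn from a known belief $b\in\Delta(W)$. The pursuer sees only his own positions and actions. The evader sees the current state and the whole past. The pursuer maximizes, and the evader minimizes, the probability of reaching $\top$.

Truncation after $t$ rounds changes payoffs by at most $\gamma^t$, so the game has a value $v_s(b)$.

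To obtain the game of [14], let $V$ be the vertex set and $S$ the set of $N$-element multisets of vertices, so that $|S|\le(N+1)^n$. Let $A(s)$ consist of the multisets reachable from $s$ in one move, with $a^+=a$, and let $E(i)$ be the set of vertices adjacent to $i$. With probability $1-\gamma$ the next state is $\bot$. Otherwise it is $\top$ if $e\in a$, and $e$ if not. Initial mass on occupied vertices is moved to $\top$. The probability of reaching $\top$ is then exactly the discounted capture reward. General discounted rewards in $[0,1]$ also fit the definition: stop with probability $1-\gamma$, and then enter $\top$ with probability equal to the current reward.

Throughout, $\varepsilon\in(0,1/2]$, constants in $O(\cdot)$ are absolute, $\mathbf 1_j$ and $\mathbf 1_V$ are indicator vectors, and
$$\lambda=1-\gamma,\qquad Y=\frac n\varepsilon\log_2\frac2\lambda .$$

**Definition 2.** A *controller* of the pursuer has a finite set $\mathcal M$ of memory states, each attached to a position. In state $m$ it draws an action $a$ and a new state $m'$, attached to $a^+$, from a distribution $\rho(a,m'\mid m)$. Its *$\alpha$-vectors* are defined by $\alpha^m(\top)=1$, $\alpha^m(\bot)=0$ and
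$$\alpha^m(i)=\min_{e\in E(i)}\sum_{a,m'}\rho(a,m'\mid m)\sum_{j\in W}K(j\mid a,i,e)\,\alpha^{m'}(j)\qquad(i\in V).\tag{1}$$

The right side of (1) is a monotone $\gamma$-contraction, so the solution is unique. It is the payoff against a best-responding evader who also sees the memory state. Hence the controller started in $m$ guarantees $\alpha^m\cdot b$.

### 2.1 Tracking the belief

We want to round the belief in each of $T$ rounds without paying for $T$ errors. Lemma 2 charges the errors to the movement of probability mass between states with different prospects. Lemma 1 shows that there is little such movement. Both are proved in the Appendix.

**Lemma 1.** *Let $i_0,\dots,i_t$, with $t\le T$, be a time-inhomogeneous Markov chain in which $i_0$ is fixed and each $i_u$ takes at most $d$ values. Let $g$ take values in $[0,1]$, and put $M_u=\mathbb E[g(i_t)\mid i_u]$ and $p=M_0$. For every $\ell\ge1$,*
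$$\sum_{u=1}^t\mathbb E|M_u-M_{u-1}|\le(60d\ell)^d\,\big(p+T^3e^{-\ell}\big).$$

The inputs of a randomized automaton are *adaptive* if each may depend on everything that has happened so far, including the automaton's past random choices.

**Lemma 2.** *Let $d\ge2$, $T\ge1$ and $\theta,\tau\in(0,1/2]$, and let $D$ be a power of two. There is a randomized automaton with the following properties. Each state determines a vector $X\in\mathbb Z_{\ge0}^d$ with sum $D$, and $X_0=D\mathbf 1_1$. In step $t$ the automaton reads a nonnegative integer $d\times d$ matrix $F_t$ with row sums $X_{t-1}$. Its new vector $X_t$ equals the vector of column sums of $F_t$ plus an error $\xi_t$, which has mean zero given the past and $F_t$.*

*For adaptive inputs, with probability at least $1-\tau$,*
$$\Big|\sum_{u=1}^t\xi_u\cdot\varphi_u\Big|\le\theta\sum_{u=1}^t\sum_{i,j}F_u(i,j)\,|\varphi_u(j)-\varphi_{u-1}(i)|\tag{2}$$
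*holds simultaneously for all $t\le T$ and all $\varphi_0,\dots,\varphi_t\in\mathbb R^d$. There are at most $\big(2^{O(d)}\theta^{-2}\log_2^2(TD/\tau)\big)^{d^2/2}$ states, and they can be listed in time polynomial in this bound.*

Since (2) holds for all $\varphi$ at once, we may choose $\varphi$ after the run has ended.

**Theorem 1.** *Let $d\ge2$, $T\ge1$ and $\eta,\tau\in(0,1/2]$. There is a randomized automaton, called a* tracker, *that reads $d\times d$ stochastic matrices. Each of its states $q\in Q$ carries a probability vector $\hat x(q)$, initially $\mathbf 1_1$, and the following hold.*

*(a) The law of the next state $q'$ is continuous in the input $P$, and $\|\mathbb E\,\hat x(q')-\hat x(q)P\|_1\le\tau$.*

*(b) For adaptive inputs $P_1,P_2,\dots$, let $x_t=\mathbf 1_1P_1\cdots P_t$ and let $\hat x_t$ be the vector carried after $t$ steps. With probability at least $1-\tau$,*
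$$|\hat x_t(j)-x_t(j)|\le\eta\,x_t(j)+\tau\qquad\text{for all }j\text{ and all }t\le T .$$

*(c) $|Q|\le\big(d\log_2\frac{dT}{\eta\tau}\big)^{O(d^3)}\eta^{-d^2}$. The states and their vectors can be listed in time polynomial in this bound.*

*Proof.* Put
$$\mu=\frac{\tau}{2T},\qquad \ell=\Big\lceil\log_2\frac{T^3d}{\mu}\Big\rceil,\qquad C=(60d\ell)^d,\qquad\theta=\frac{\eta}{8C}.$$
Let $D$ be the least power of two that is at least $4Td^3/(\eta\mu)$. We use the automaton of Lemma 2 with $\hat x=X/D$. This gives (c).

On input $P$, set $\bar P(i,j)=(1-\mu)P(i,j)+\mu/d$, draw $U$ uniformly from $[0,1)$, and feed the automaton the matrix
$$F(i,j)=\Big\lfloor U+X(i)\sum_{k\le j}\bar P(i,k)\Big\rfloor-\Big\lfloor U+X(i)\sum_{k<j}\bar P(i,k)\Big\rfloor .$$
Its row sums are $X$ and its law is continuous in $P$. Each entry has mean $X(i)\bar P(i,j)$ and lies within $1$ of that mean. Thus $\mathbb E\,\hat x(q')=\hat x(q)\bar P$, and (a) follows.

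For (b), assume (2) and let $\bar x_t=\mathbf 1_1\bar P_1\cdots\bar P_t$. We prove $|\hat x_t-\bar x_t|\le\eta\bar x_t$ coordinatewise by induction on $t$. The case $t=0$ is trivial. Fix $t\ge1$ and a coordinate $k$. Put $p=\bar x_t(k)\ge\mu/d$ and $\varphi_u=\bar P_{u+1}\cdots\bar P_t\mathbf 1_k\in[0,1]^d$. Telescoping gives
$$\hat x_t(k)-p=\sum_{u=1}^t(\hat x_u-\hat x_{u-1}\bar P_u)\cdot\varphi_u .$$
The right side differs from $D^{-1}\sum_u\xi_u\cdot\varphi_u$ by at most $Td^2/D$. By the induction hypothesis,
$$F_u(i,j)/D\le2\bar x_{u-1}(i)\bar P_u(i,j)+1/D .$$
Lemma 1, applied to the realized matrices $\bar P_u$, gives
$$\sum_{u,i,j}\bar x_{u-1}(i)\bar P_u(i,j)\,|\varphi_u(j)-\varphi_{u-1}(i)|\le C(p+\mu/d)\le2Cp .$$
Hence (2) yields $|\hat x_t(k)-p|\le4\theta Cp+2Td^2/D\le\eta p$, which completes the induction. Finally, $|\bar x_t(k)-x_t(k)|\le T\mu=\tau/2$, and (b) follows. ∎

### 2.2 Size of near-optimal strategies

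The evader can run a tracker, since she knows her own strategy. The pursuer cannot observe how she changes the belief. We therefore let him run a tracker on a conjectured strategy of the evader, and use a fixed point to make the conjecture a best response to his own behavior.

A *one-step strategy* $\pi$ of the evader specifies a distribution $\pi(i,\cdot)$ on $E(i)$ for each $i\in V$. Together with an action $a$, it defines a stochastic matrix on $W$ in which $\top$ and $\bot$ are absorbing and
$$P^{a,\pi}(i,j)=\sum_e\pi(i,e)K(j\mid a,i,e)\qquad(i\in V).$$

Fix $\beta$ with $\varepsilon\lambda/4\le1-\beta\le\varepsilon\lambda$, and an integer $T=O(\log(1/\varepsilon)/(\varepsilon\lambda))$ with $\beta^T\le\varepsilon$. Take a tracker for $T+1$ steps with $d=n+2$ and $\eta=\tau=\varepsilon$. It has $|Q|\le Y^{O(n^3)}$ states.

**Definition 3.** The *announcement game* is a perfect-information game on $S\times Q$. It starts in $(s,q_0)$, where $q_0$ is the state of the tracker after reading the matrix whose rows all equal $b$. In each round the evader announces $\pi$, the pursuer chooses $a$ and moves to $a^+$, and the tracker reads $P^{a,\pi}$. The payoff is
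$$J=\mathbb E\sum_{t\ge0}(1-\beta)\beta^t\,\hat x(q_t)(\top).$$

A play of this game also drives a hidden state, which starts from $b$ and moves by the matrices $P^{a,\pi}$. The players' choices do not depend on it. We call the probability that it reaches $\top$ the *true payoff*.

**Lemma 3.** *For all strategies in the announcement game, $J$ is within $5\varepsilon$ of the true payoff.*

*Proof.* Given the play, the hidden state after $t$ rounds has law $x_t=bP_1\cdots P_t$, where $P_u$ is the matrix of round $u$. Theorem 1(b) gives $\mathbb E|\hat x(q_t)(\top)-x_t(\top)|\le3\varepsilon$ for $t\le T$. Later rounds have total weight at most $\varepsilon$. The true payoff differs from $\mathbb E\,x_t(\top)$ by at most $\gamma^t$, and $\sum_t(1-\beta)\beta^t\gamma^t\le(1-\beta)/\lambda\le\varepsilon$. ∎

**Theorem 2.** *There is a controller with memory $\mathcal M=S\times Q$ such that, for every $s$ and $b$, some state $m$ attached to $s$ satisfies $\alpha^m\cdot b\ge v_s(b)-10\varepsilon$. The evader has a strategy with the same memory that holds the payoff to $v_s(b)+10\varepsilon$, even if the pursuer sees her memory.*

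*Proof.* Consider pairs $(\sigma,\pi)$ that assign to each $m=(s,q)$ a distribution $\sigma_m$ on $A(s)$ and a one-step strategy $\pi_m$. Such a pair defines a controller: draw $a$ from $\sigma_m$, and update $q$ by reading $P^{a,\pi_m}$. Associate with $(\sigma,\pi)$ the set of all $(\sigma',\pi')$ with the following two properties.

- Each $\sigma'_m$ is supported on the optimal actions of the discounted MDP that the pursuer faces in the announcement game when the evader follows $\pi$.
- Each $\pi'_m(i,\cdot)$ is supported on the minimizers in (1) for the controller $(\sigma,\pi)$.

These sets are nonempty and convex. By Theorem 1(a), the values of the MDP and the $\alpha$-vectors are fixed points of uniform contractions that depend continuously on $(\sigma,\pi)$. The correspondence therefore has a closed graph, and Kakutani's theorem gives a fixed point $(\sigma,\pi)$.

Fix $s$ and $b$, and let $J^*$ be the payoff of this pair in the announcement game. In the blind game, let the evader run the tracker and play $\pi$. Since $\sigma$ maximizes $J$ against $\pi$, Lemma 3 shows that no pursuer obtains more than $J^*+5\varepsilon$, even if he sees the tracker.

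Now let the pursuer use the controller $(\sigma,\pi)$ from the random state $(s,q_0)$. He guarantees $\mathbb E\,\alpha^{(s,q_0)}\cdot b$. Since $\pi$ attains the minima in (1), this is the true payoff of $(\sigma,\pi)$, which is at least $J^*-5\varepsilon$. Thus $|v_s(b)-J^*|\le5\varepsilon$. Both claims follow, the first by taking the best realization of $q_0$. ∎

## 3 Linear programming over α-vectors

Theorem 2 gives no efficient way to find the controller. We first show how to compute a controller from any finite set of candidate $\alpha$-vectors (Section 3.1). We then give an explicit small set that loses little (Section 3.2), and conclude with the resulting bounds (Section 3.3).

### 3.1 From promises to strategies

A *promise* is a vector $g\in[0,1]^W$ with $g(\top)=1$ and $g(\bot)=0$. Let $\Gamma$ be a finite set of promises. In a state $m=(s,g)\in S\times\Gamma$, the pursuer picks a distribution $\rho$ on pairs $(a,g')\in A(s)\times\Gamma$. Its *defect* measures how far it falls short of the current promise:
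$$c(m,\rho)=\max\Big\{0,\ \max_{i\in V,\,e\in E(i)}\Big[g(i)-\sum_{a,g'}\rho(a,g')\sum_jK(j\mid a,i,e)\,g'(j)\Big]\Big\}\in[0,1].$$

Neither the defect nor the next pair $(a^+,g')$ depends on the evader's play. Minimizing the discounted sum of defects is thus an ordinary MDP with compact action sets and continuous costs. Its value $L\ge0$ satisfies
$$L(m)=\min_\rho\Big[c(m,\rho)+\gamma\sum_{a,g'}\rho(a,g')\,L(a^+,g')\Big].\tag{3}$$
We solve it by the following linear program, in which $m=(s,g)$ ranges over $S\times\Gamma$:
$$\begin{aligned}
\min_{y,z\ge0}\ \ &\sum_m z(m)\\
\text{s.t.}\ \ &\sum_{a,g'}y(m,a,g')=1+\gamma\sum_{\bar m}\ \sum_{a:\,a^+=s}y(\bar m,a,g)&&\forall m,\\
&z(m)\ge\sum_{a,g'}y(m,a,g')\Big[g(i)-\sum_jK(j\mid a,i,e)\,g'(j)\Big]&&\forall m,\ i\in V,\ e\in E(i).
\end{aligned}\tag{4}$$

**Lemma 4.** *Let $(y,z)$ be optimal in (4), and let $\rho(\cdot\mid m)$ be proportional to $y(m,\cdot,\cdot)$. The resulting controller has discounted defect $L(m)$ from every $m=(s,g)$, and $\alpha^m\ge g-L(m)\mathbf 1_V$.*

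*Proof.* The equality constraints describe exactly the discounted occupation measures of stationary policies, summed over all initial states. For a given $y$, the least feasible objective is the sum over initial states of the policy's discounted defect. Some stationary policy attains $L$ in all states at once, so an optimal $y$ does too.

Put $h^m=g-L(m)\mathbf 1_V$. Since $K(V\mid a,i,e)\le\gamma$ and $L\ge0$, for all $i\in V$ and $e\in E(i)$ we have
$$\sum_{a,m'}\rho(a,m'\mid m)\sum_jK(j\mid a,i,e)\,h^{m'}(j)\ \ge\ g(i)-c(m,\rho)-\gamma\sum_{a,m'}\rho(a,m'\mid m)L(m')=h^m(i).$$
Iterating the monotone contraction (1) from $h$ gives $\alpha\ge h$. ∎

### 3.2 Choosing the promises

Let $\mathcal M$ be the memory set in Theorem 2, and put
$$\kappa=\frac{\varepsilon}{n|\mathcal M|},\qquad\eta=\frac\kappa4,\qquad\tau=\frac{\varepsilon\lambda}{2n+4}.$$
Choose an integer $T'=O(\lambda^{-1}\log\frac1{\varepsilon\lambda})$ with $\gamma^{T'}\le\varepsilon\lambda$. Take a second tracker, of dimension $n+1$, for $T'+1$ steps with these $\eta$ and $\tau$. Each of its states $q$ and each ordering $i_1,\dots,i_n$ of $V$ define a promise by
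$$g(i_k)=\hat x(q)(1)+\dots+\hat x(q)(k).\tag{5}$$
Let $\Gamma$ be the set of all these promises. It depends only on $n$, $|S|$, $\gamma$ and $\varepsilon$, so we can list it without knowing the controller of Theorem 2.

**Lemma 5.** *For all $s$ and $b$ there is a $g\in\Gamma$ with $\big(g-L(s,g)\mathbf 1_V\big)\cdot b\ge v_s(b)-14\varepsilon$.*

*Proof.* Let $\alpha^m$ be the vectors of the controller in Theorem 2. Choose $m_0$ attached to $s$ with $\alpha^{m_0}\cdot b\ge v_s(b)-10\varepsilon$. We create slack in (1), round the vectors along a run of the controller, and show that the slack pays for the rounding.

*Slack.* Let $Z=\{\alpha^m(i):m\in\mathcal M,\ i\in V\}$ and
$$f(z)=f_0z+\kappa\sum_{\zeta\in Z}\max\{z-\zeta,0\},$$
where $f_0\in[1-\varepsilon,1]$ is chosen so that $f(1)=1$. On $[0,1]$ the function $f$ is increasing and $2$-Lipschitz, with $f(0)=0$ and $f(z)\ge z-\varepsilon$. For each $\zeta\in Z$, the function $z\mapsto f(z)-\frac\kappa2|z-\zeta|$ is still convex and nondecreasing.

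Put $\tilde\alpha^m=f\circ\alpha^m$. Fix $m$, $i\in V$ and $e\in E(i)$. Draw $(a,m')$ from the controller and $j$ from $K(\cdot\mid a,i,e)$. By (1), $\mathbb E\,\alpha^{m'}(j)\ge\alpha^m(i)$. Jensen's inequality with $\zeta=\alpha^m(i)$, followed by the Lipschitz bound, gives
$$\mathbb E\Big[\tilde\alpha^{m'}(j)-\tilde\alpha^m(i)-\eta\,\big|\tilde\alpha^{m'}(j)-\tilde\alpha^m(i)\big|\Big]\ge0.\tag{6}$$

*Rounding.* For each $m$, fix an ordering of $V$ by increasing $\tilde\alpha^m$. These $n$ values cut $[0,1]$ into consecutive intervals $I^m_1,\dots,I^m_{n+1}$, possibly of length zero. Let $x^m$ be the probability vector of their lengths. Define
$$G^{m,m'}(k,l)=\frac{|I^m_k\cap I^{m'}_l|}{|I^m_k|},$$
with an arbitrary stochastic row when $|I_k^m|=0$. Then $G^{m,m'}$ is stochastic and $x^mG^{m,m'}=x^{m'}$.

Run the controller from $m_0$, producing $a_0,m_1,a_1,\dots$ and positions $s_t$. Feed the second tracker the matrix whose rows all equal $x^{m_0}$, and then $G^{m_0,m_1},G^{m_1,m_2},\dots$. Write $\hat x_t$ for its estimate of $x^{m_t}$. Let $g_t\in\Gamma$ be given by (5), using this estimate and the ordering of $m_t$. Let $\rho_t$ be the law of $(a_t,g_{t+1})$ given everything up to the choice of $g_t$.

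*Defects.* Suppose that $|\hat x_t(k)-x^{m_t}(k)|\le\eta\,x^{m_t}(k)+\tau$ for all $k$. Write $I_k=I_k^{m_t}$ and define
$$\Psi(z)=\sum_{k:\,|I_k|>0}\hat x_t(k)\,\frac{|I_k\cap[0,z]|}{|I_k|}.$$
For all $i\in V$, $j\in W$ and $z,z'\in[0,1]$,
$$\begin{aligned}
g_t(i)&\le\Psi(\tilde\alpha^{m_t}(i))+(n+1)\tau,\\
\Psi(z')-\Psi(z)&\ge z'-z-\eta|z'-z|-(n+1)\tau,\\
\mathbb E[g_{t+1}(j)\mid\text{past},a_t,m_{t+1}]&\ge\Psi(\tilde\alpha^{m_{t+1}}(j))-\tau .
\end{aligned}$$
The first line holds because each interval of length zero has estimate at most $\tau$. The second follows by summing the errors over the parts of the intervals between $z$ and $z'$. For the third, the corresponding prefix sum of $\hat x_tG^{m_t,m_{t+1}}$ is at least $\Psi(\tilde\alpha^{m_{t+1}}(j))$, and Theorem 1(a) applies.

These three inequalities and (6) give $c((s_t,g_t),\rho_t)\le(2n+3)\tau$. For $t\le T'$, our supposition fails with probability at most $\tau$. The expected defect in round $t$ is therefore at most $(2n+4)\tau=\varepsilon\lambda$. Using $\rho_t$ in (3) and iterating, we obtain
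$$\mathbb E\,L(s,g_0)\le\varepsilon+\gamma^{T'}/\lambda\le2\varepsilon .$$
Theorem 1(a) also gives $\mathbb E\,g_0\ge\tilde\alpha^{m_0}-\tau\ge\alpha^{m_0}-2\varepsilon$ coordinatewise. The claimed inequality thus holds on average over $g_0$, and hence for some $g_0$. ∎

### 3.3 Running time and memory

The algorithm lists $\Gamma$, solves (4), and returns the controller of Lemma 4 together with the sets
$$\mathcal A_s=\{g-L(s,g)\mathbf 1_V:\ g\in\Gamma\}.$$

**Theorem 3.** *There is a deterministic algorithm that takes a blind game with rational data and a rational $\varepsilon\in(0,1/2]$. It returns a controller and finite sets of vectors $\mathcal A_s$ such that*
$$v_s(b)-\varepsilon\le\max_{\alpha\in\mathcal A_s}\alpha\cdot b\le v_s(b)\qquad\text{for all }s\text{ and }b .$$
*Each vector is guaranteed by the controller from a specified memory state. The running time is*
$$|S|^{O(n^3)}\Big(\frac n\varepsilon\log_2\frac2{1-\gamma}\Big)^{O(n^5)}$$
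*times a fixed polynomial in the input length. For pursuit-evasion with $N$ units on an $n$-vertex graph, the displayed factor is at most $\big(nN\varepsilon^{-1}\log_2\frac2{1-\gamma}\big)^{O(n^5)}$.*

*Proof.* Run the construction with $\varepsilon/14$. Lemmas 4 and 5 give the guarantees.

For the second tracker, $1/\eta\le|S|\,Y^{O(n^3)}$, and the logarithm in Theorem 1(c) is at most $(|S|Y)^{O(1)}$. Hence
$$|\Gamma|\le n!\,(|S|Y)^{O(n^3)}\big(|S|\,Y^{O(n^3)}\big)^{(n+1)^2}\le|S|^{O(n^3)}\,Y^{O(n^5)} .$$
The promises are dyadic vectors of bit length $(|S|Y)^{O(1)}$. So (4) can be written down and solved in the stated time. The values $L$ are then obtained from a linear system.

For pursuit-evasion, $|S|\le(N+1)^n$. Whether one multiset is reachable from another in one move is a bipartite matching problem, so the blind game can be built within the same bound. ∎

For fixed $n$, $|S|$ and $\varepsilon$, the computed controller uses $O(\log\log\frac1{1-\gamma})$ bits of memory as $\gamma\to1$. For blind games this is optimal up to a constant factor.

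**Proposition 1.** *For arbitrarily small $1-\gamma$, there is a blind game with three hidden states and one position in which every $\frac15$-optimal controller has $\Omega(\log\frac1{1-\gamma})$ states.*

## 4 Conclusion

On graphs with a fixed number of vertices, one-sided pursuit-evasion games can be solved within $\varepsilon$ in time polynomial in $N$, $1/\varepsilon$ and the bit length of the discount factor. The same approach works for every blind game with a fixed number of hidden states. The method remains dynamic programming over $\alpha$-vectors, but the vectors are chosen in advance and the iteration is replaced by one linear program.

We have not determined the best exponent as a function of $n$. We also do not treat informative observations. Blindness is used both to make the belief a product of stochastic matrices and to make the sequence of promises independent of the evader.

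## References

1. D. Abreu, D. Pearce, E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58, 1990.
2. M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, S. Zhou. The white-box adversarial data stream model. arXiv:2204.09136.
3. A. Asadi, K. Chatterjee. The computational complexity of concurrent stochastic games: exact value and approximation. arXiv:2611.30447.
4. A. Asadi, K. Chatterjee, R. Ibsen-Jensen, P. Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612.
5. J. Brody, E. Verbin. The coin problem and pseudorandomness for branching programs. FOCS 2010.
6. K. Chatterjee, D. Lurie, R. Saona, B. Ziliotto. Uniform value and decidability in ergodic blind stochastic games. arXiv:2405.12583.
7. K. Chatterjee, D. Lurie, R. Saona, B. Ziliotto. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480.
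8. E. Chattopadhyay, P. Hatami, O. Reingold, A. Tal. Improved pseudorandomness for unordered branching programs through local monotonicity. STOC 2018.
9. D. A. Freedman. On tail probabilities for martingales. *Annals of Probability* 3, 1975.
10. R. Freivalds. Probabilistic two-way machines. MFCS 1981.
11. H. Gimbert, Y. Oualhadj. Probabilistic automata on finite words: decidable and undecidable problems. ICALP 2010.
12. K. A. Hansen, R. Ibsen-Jensen, A. Neyman. Stochastic games with limited public memory. arXiv:2505.02623.
13. K. A. Hansen, M. Koucký, N. Lauritzen, P. B. Miltersen, E. Tsigaridas. Exact algorithms for solving stochastic games. STOC 2011.
14. K. Horák, B. Bošanský. Dynamic programming for one-sided partially observable pursuit-evasion games. ICAART 2017; arXiv:1606.06271.
15. K. Horák, B. Bošanský, V. Kovařík, C. Kiekintveld. Solving zero-sum one-sided partially observable stochastic games. *Artificial Intelligence* 316, 2023.
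16. D. Hsu, W. S. Lee, N. Rong. What makes some POMDP problems easy to approximate? NIPS 2007.
17. W. S. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research* 39, 1991.
18. O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147, 2003.
19. R. Morris. Counting large numbers of events in small registers. *Communications of the ACM* 21, 1978.
20. J. Pineau, G. Gordon, S. Thrun. Point-based value iteration: an anytime algorithm for POMDPs. IJCAI 2003.
21. J. Steinberger. The distinguishability of product distributions by read-once branching programs. CCC 2013.
22. P. Tomášek, K. Horák, A. Aradhye, B. Bošanský, K. Chatterjee. Solving partially observable stochastic shortest-path games. IJCAI 2021.

# Appendix

## A Proofs

We use Freedman's inequality [9] in the following form. Suppose a martingale starts at zero, has increments of absolute value at most $\iota$, and has conditional variances summing to at most $\sigma^2$. Then its absolute value ever reaches $z$ with probability at most
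$$2\exp\Big(-\frac{z^2}{2(\iota z+\sigma^2)}\Big).$$

### A.1 Proof of Lemma 1

Write $\mathrm{TV}$ for the sum to be bounded, and put $C_d=(60d\ell)^d$. We use induction on $d$. For $d=1$ the sum is zero. For $d\ge2$, pad every layer to exactly $d$ states and let $P_u$ be the transition matrices. Let $x_u$ be the law of $i_u$, and write $M_u=\varphi_u(i_u)$. The $u$-th term of $\mathrm{TV}$ is
$$\sum_{i,j}x_{u-1}(i)P_u(i,j)\,\big|\varphi_u(j)-(P_u\varphi_u)(i)\big|,$$
which is linear in $x_{u-1}$ and convex in $\varphi_u$.

*Random restriction.* Independently for each $u$, keep step $u$ with probability $1/2$. Otherwise replace it by a deterministic map, whose values are drawn independently from the rows of $P_u$. Let $\omega$ denote these choices, and mark the quantities of the resulting chain by $\omega$.

The vector $x^\omega_{u-1}$, the choice at step $u$ and the vector $\varphi_u^\omega$ are independent. The two vectors have means $x_{u-1}$ and $\varphi_u$. Hence $\mathbb E\,p^\omega=p$, and Jensen's inequality gives $\mathrm{TV}\le2\,\mathbb E\,\mathrm{TV}^\omega$.

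Call time $u$ *narrow* if its step was replaced by a noninjective map. Put $r_u=\max_i(1-\max_jP_u(i,j))$. We claim that $u$ is narrow with probability at least $r_u/(2d^2)$. Choose a most likely successor for each row; it has probability at least $1/d$. If two rows share it, they collide with probability at least $1/d^2$. Otherwise the chosen successors form a permutation. The row attaining $r_u$ then goes to the chosen successor of another row with probability $r_u$, and that row goes there with probability at least $1/d$. This proves the claim.

Call $\omega$ *good* if every time interval without a narrow time has $\sum r_u\le2d^2\ell$. By a union bound, $\omega$ fails to be good with probability at most $T^2e^{-\ell}$. In that case we use $\mathrm{TV}^\omega\le T$.

*Blocks.* Fix a good $\omega$ and work in its chain. Cut time into blocks $(a,b]$ at the narrow times. Put
$$\zeta_u=\operatorname{sgn}(M_u-M_{u-1})-\mathbb E[\operatorname{sgn}(M_u-M_{u-1})\mid i_{u-1}].$$
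Orthogonality of martingale differences gives
$$\sum_{a<u\le b}\mathbb E|M_u-M_{u-1}|=\mathbb E\Big[(M_b-M_a)\sum_{a<u\le b}\zeta_u\Big].$$
We have $|\zeta_u|\le2$. The conditional variance of $\zeta_u$ is at most $4r_u$, and it is zero at replaced steps. The variances in a block thus sum to at most $8d^2\ell$. By Freedman's inequality, $|\sum\zeta_u|\le8d\ell$ except with probability $2e^{-\ell}$. So the block contributes at most
$$8d\ell\,\mathbb E|M_b-M_a|+4(b-a)e^{-\ell}.$$

Observed only at time $0$ and at the narrow times, the chain takes at most $d-1$ values in each layer. By induction, the terms $\mathbb E|M_b-M_a|$ of blocks that end at narrow times sum to at most $C_{d-1}(p^\omega+T^3e^{-\ell})$. The term of a remaining final block is at most $2p^\omega$. Averaging over $\omega$,
$$\mathrm{TV}\le16d\ell\,(C_{d-1}+2)(p+T^3e^{-\ell})+10T^3e^{-\ell}\le C_d\,(p+T^3e^{-\ell}).\qquad∎$$

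### A.2 Proof of Lemma 2

Rounding the coordinates separately would fail. If two coordinates exchanged mass in every step, their sum would drift although it should stay constant. We therefore store the vector in a form in which such exchanges do not disturb the sum.

**Ledgers.** A *ledger* on $k$ *piles* represents a nonnegative integer vector $x$ with sum $D$, indexed by the piles. For $k=1$ it consists of the name of the only pile, the *root*. For $k\ge2$ it consists of:

- an *outer* pile $o$;
- integer *counters* $c_i\ge0$, one for each pile $i\ne o$, with sum $x(o)$;
- an *inner* ledger on the other piles, representing $y(i)=x(i)+c_i$.

Thus $c_i$ is the part of pile $o$ that is still booked to pile $i$. We view it as an arc from $i$ to $o$, and give it level $k$ and weight $w_k=30^k$. Over all levels, each pair of piles is joined by exactly one counter, and
$$x=D\mathbf 1_{\rm root}+\sum_c c\,\big(\mathbf 1_{{\rm head}(c)}-\mathbf 1_{{\rm tail}(c)}\big).\tag{7}$$

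A ledger is *$b$-balanced* if $c_i\le b\,x(i)$ for all $i\ne o$ and its inner ledger is $b$-balanced. Write $w(c)$ for the weight of $c$. In a $3$-balanced ledger on $k$ piles, every pile $i$ satisfies
$$\sum_{c\text{ incident to }i}(1+w(c))\,c\le7w_k\,x(i).\tag{8}$$
For $i=o$ this is immediate. For $i\ne o$ we have $y(i)\le4x(i)$, so by induction the sum is at most $(6w_k+28w_{k-1})x(i)$.

**Transfers.** The following procedure moves an integer amount $a\le x(i)$ from pile $i$ to pile $j$, without rounding. For $k=1$ it does nothing. All choices are made by a fixed rule.

1. Perform a transfer of amount zero in the inner ledger.
2. If $i\ne j$, do one of the following.
   - If $i,j\ne o$, transfer $a$ from $i$ to $j$ in the inner ledger.
   - If $j=o$, add $a$ to $c_i$.
   - If $i=o$, write $a=\sum_h a_h$ with integers $0\le a_h\le c_h$. For each $h$, subtract $a_h$ from $c_h$ and transfer $a_h$ from $h$ to $j$ in the inner ledger.
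3. If now $c_l>2x(l)$ for some $l$, make one such $l$ the outer pile, as follows. Record the values $c_h$ and set these counters to zero. Rename pile $l$ of the inner ledger as $o$. For each $h\ne l,o$, transfer the recorded $c_h$ from $h$ to $o$ in the inner ledger. Finally, redirect the zero counters of level $k$ so that they lead from the other piles to $l$, and give the one from $o$ the value $x(l)$.

After step 3, the inner ledger holds $x(h)$ at each $h\ne o$ and $x(o)+x(l)$ at $o$. So this step does not change the represented vector. Moreover, $x(l)<c_l/2\le x(o)$. By induction, a transfer turns a $3$-balanced ledger into a $2$-balanced one.

**Work.** For the analysis, give each pile an arbitrary real height $\varphi$. The *length* of a counter is $\chi=\varphi({\rm head})-\varphi({\rm tail})$. A counter keeps its identity when its endpoints change. We assign *work* to the edits made by transfers and renamings:

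- changing a counter's value by $\pm a$ takes work $a|\chi|$;
- changing its endpoints, so that its length becomes $\chi'$, takes work $c\,|\chi'-\chi|$.

Let $\Phi=\sum_c w(c)\,c\,|\chi_c|$. The *cost* of an operation is its work plus the increase in $\Phi$.

*Claim 1. A transfer in a $3$-balanced ledger on $k$ piles costs at most $2w_k\,a\,|\varphi(i)-\varphi(j)|$.*

We use induction on $k$; the case $k=1$ is trivial. Step 1 costs at most zero. The first case of step 2 follows by induction, and the second costs $(1+w_k)a|\varphi(i)-\varphi(j)|$. In the third case, the part $a_h$ costs at most
$$(1-w_k)\,a_h|\chi_h|+2w_{k-1}a_h\big(|\chi_h|+|\varphi(o)-\varphi(j)|\big)\le2w_k\,a_h\,|\varphi(o)-\varphi(j)| .$$

For step 3, let $Z=\sum_hc_h|\chi_h|$, summed over level $k$ just before the step. Setting the counters to zero costs $(1-w_k)Z$. Since $y(l)<\frac32c_l$, inequality (8) bounds the cost of renaming by $7w_{k-1}y(l)|\chi_l|\le10.5\,w_{k-1}Z$. The inner transfers cost at most $2w_{k-1}Z$. Redirecting zero counters is free, and the new value costs $(1+w_k)x(l)|\chi_l|\le(1+w_k)Z/2$. The total is at most
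$$(1.5+12.5\,w_{k-1}-w_k/2)\,Z\le0 .$$
This proves Claim 1.

**The automaton.** Put $w=w_{2d}$ and $\theta_0=\theta/(4w)$. Choose $\delta=2^{1-r}$, with $r$ an integer, at most and within a constant factor of
$$\frac{\theta_0^2}{24\ln\big(4d^2T\log_2(4TD)/\tau\big)} .$$
In particular, $\delta\le1/(70w)$. A *float* is an integer in $[0,D]$ with at most $r$ significant binary digits. To *round* a counter $c$ that is not a float, replace it by one of the two neighboring floats, preserving its mean. The error is at most $\delta c$. Its variance is at most $\delta c$ times the distance from $c$ to the nearest float.

In step $u$ the automaton holds a ledger on the $2d$ piles $\{u-1,u\}\times\{1,\dots,d\}$. Initially the root is $(0,1)$ and all counters are zero. Step $u$ has three parts.

1. For all $i,j$, transfer $F_u(i,j)$ from $(u-1,i)$ to $(u,j)$.
2. Round every counter independently. The represented vector changes according to (7).
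3. Rename each pile $(u-1,i)$ as $(u+1,i)$.

Let $X_u(j)$ be the resulting content of pile $(u,j)$. By (7), the error $\xi_u$ has conditional mean zero.

Before rounding, the ledger is $2$-balanced. By (8), rounding changes each entry of the represented vector, at every level, by at most a tenth of itself. So all entries stay nonnegative, and the ledger is $3$-balanced because $2.2/0.9<3$. The piles $(u-1,i)$ stay empty. By (8) their incident counters are zero, so renaming them takes no work and does not change $\Phi$.

The automaton need not store $u$, only which piles are old and which are new. Its state is thus an ordering of $2d$ piles, giving the outer pile at each level, and $\binom d2$ floats. There are $O(\delta^{-1}\log(2D))$ floats, which gives the bound on the number of states. They are listed by enumerating these data and keeping the $3$-balanced ledgers.

**Rounding errors.** Fix a counter. Let $c_u$ be its value just before rounding $u$, and let $\epsilon_u$ be the error of that rounding. Let $a_u=|c_u-(c_{u-1}+\epsilon_{u-1})|$ be its net change between roundings. For $s\le t\le T$, put
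$$B_{s,t}=c_s+\sum_{s<u\le t}a_u\le TD .$$

*Claim 2. With probability at least $1-\tau$, every counter satisfies $|\epsilon_s+\dots+\epsilon_t|\le\theta_0B_{s,t}$ for all $s\le t\le T$.*

Fix the counter, the index $s$ and a power of two $B$ with $1\le B<2TD$. Sum the errors from $s$ on. Stop before the first $u$ with $B_{s,u}>B$, or once the sum reaches $\theta_0B/2$ in absolute value. Since $B_{s,u}$ is known before rounding $u$, the stopped sum is a martingale.

Each included step has $c_u\le2B$, and hence $|\epsilon_u|\le2\delta B$. The distance from $c_u$ to a float is at most $a_u$ for $u>s$, and at most $c_s$ for $u=s$. The conditional variances therefore sum to at most $2\delta B^2$. By Freedman's inequality, the level $\theta_0B/2$ is reached with probability at most $2\exp(-\theta_0^2/(24\delta))$.

Take a union bound over at most $2d^2$ counters, $T$ values of $s$ and $\log_2(4TD)$ values of $B$. If $B_{s,t}>0$, the claim follows by choosing $B$ with $B/2<B_{s,t}\le B$. If $B_{s,t}=0$, all the errors in question vanish. This proves Claim 2.

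**Derivation of (2).** Fix a run on which Claim 2 holds. The rest of the argument is deterministic. Fix $t$ and $\varphi_0,\dots,\varphi_t$, give pile $(u,i)$ the height $\varphi_u(i)$, and consider the run up to rounding $t$. For one counter, let $\chi_u$ be its length at rounding $u$, and let $\mathcal W_c$ be the total work done on it. We show that
$$\Big|\sum_u\epsilon_u\chi_u\Big|\le\theta_0\mathcal W_c\qquad\text{and}\qquad\Big|\sum_u\epsilon_u|\chi_u|\Big|\le\theta_0\mathcal W_c.\tag{9}$$
Both left sides are at most
$$\int_0^\infty\Big(\Big|\sum_{u:\,\chi_u>h}\epsilon_u\Big|+\Big|\sum_{u:\,\chi_u<-h}\epsilon_u\Big|\Big)\,dh .$$

For each $h$, consider the maximal stretches of the sequence of edits and roundings during which $\chi>h$, or during which $\chi<-h$. By Claim 2, the total error in a stretch is, in absolute value, at most $\theta_0$ times the sum of two quantities: the counter's value when the stretch begins, and the absolute changes of value made by edits within it.

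A stretch begins either at the start of the run, where the value is zero, or at a change of endpoints. A change from length $\chi$ to $\chi'$ begins stretches for thresholds of total measure at most $|\chi'-\chi|$, counting both signs. An edit of the value at length $\chi$ lies in a stretch for thresholds of measure $|\chi|$. Integrating over $h$ gives (9).

Let $\mathcal W=\sum_c\mathcal W_c$, and let $R$ be the double sum on the right of (2). By Claim 1, all transfers together cost at most $2wR$. By the second inequality in (9), all roundings together increase $\Phi$ by at most $w\theta_0\mathcal W\le\mathcal W/2$. Since $\Phi$ starts at zero and stays nonnegative, $\mathcal W\le2wR+\mathcal W/2$. Thus $\mathcal W\le4wR$. Finally, (7) and the first inequality in (9) give
$$\Big|\sum_u\xi_u\cdot\varphi_u\Big|\le\theta_0\mathcal W\le\theta R.\qquad∎$$

### A.3 Proof of Proposition 1

We use a race between two rare events, a device known from probabilistic automata [10, 11]. Let $k\ge2$ be an integer and $\lambda=2^{-4k-10}$. The hidden states are $+$, $-$ and *off*, and the initial belief is uniform on $\{+,-\}$. The evader has no choices. Each round ends the game in $\bot$ with probability $\lambda$. Otherwise the pursuer's action has the following effect.

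- *Wait.* State $+$ is kept with probability $1/2$, and state $-$ with probability $(1-1/k)/2$. In all other cases the next state is *off*.
- *Check.* State $+$ goes to $\top$, state $-$ goes to $\bot$, and *off* goes to a uniform element of $\{+,-\}$.

Divide the play into cycles that end with a check. If the game is still running at the start of a cycle, the state is uniform on $\{+,-\}$ and independent of the pursuer's memory.

Suppose the pursuer waits $3k$ times in each cycle, and put $p=2^{-3k-1}$. Ignoring random stops, a cycle ends in $\top$ with probability $p$, and in $\bot$ with probability at most $e^{-3}p$. A random stop occurs in a cycle with probability at most $(3k+1)\lambda\le p/256$. Hence the value exceeds $0.9$.

Now take a controller with $|\mathcal M|\le k/4$. Let $B(m,m')$ be its probability of waiting and moving from $m$ to $m'$, and let $c(m)$ be its probability of checking. A cycle that starts in $m$ has exactly $t$ waits with probability $p_t=(B^tc)(m)$. Put $\psi(x)=\sum_tp_tx^t$ and $z=\gamma/2$. The check that ends this cycle leads to $\top$ with probability $z\psi(z)$, and from $-$ to $\bot$ with probability $z\psi(z(1-1/k))$.

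Let $G=\sum_tz^tB^t$, so that $\psi(z)=(Gc)(m)$. Splitting paths at their first visit to $m'$ gives
$$G(m,m')\,(Gc)(m')\le G(m',m')\,(Gc)(m)\le2\psi(z).$$
Therefore $\sum_t t\,p_tz^t\le(G^2c)(m)\le2|\mathcal M|\psi(z)$. Using $(1-1/k)^t\ge1-t/k$, we get $\psi(z(1-1/k))\ge\psi(z)/2$.

In every cycle, $\bot$ is thus at least half as likely as $\top$. The controller obtains at most $2/3<0.9-1/5$. So a $\frac15$-optimal controller has more than $k/4=\Omega(\log(1/\lambda))$ states. ∎

## B Computing the evader's strategy

Only this section uses the following result of Asadi et al. [4, Theorem 1.1]. Consider a finite, fully observed stochastic game with rational data, rewards in $[0,1]$ and discount factor $1-2^{-k}$. Its normalized discounted values can be approximated within $2^{-h}$ in deterministic time polynomial in the size of the game, $\log k$ and $h$.

**Proposition 2.** *Suppose that $|E(i)|\le n$ for all $i$, as in pursuit-evasion. Then an $\varepsilon$-optimal strategy of the evader with $|S|\,Y^{O(n^3)}$ memory states can be computed within the time bound of Theorem 3.*

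*Proof.* We restrict the announcement game to a small set of announcements. With $d$ and $T$ as in Section 2.2, put $\ell=\lceil3\log_2(T+1)\rceil$ and $C=(60d\ell)^d$. Let $\nu$ and $\tau'$ be the largest powers of two with $\nu\le\varepsilon/(8nC)$ and $\tau'\le\varepsilon/(4Tn^2)$.

Given $\pi$, round all but a largest entry of each $\pi(i,\cdot)$ down to a multiple of $\tau'$ with at most $1+\log_2(1/\nu)$ significant bits. Give the remainder to that largest entry. The result $\tilde\pi$ lies in an explicit set $\Pi$ of size $Y^{O(n^3)}$, and $|\tilde\pi-\pi|\le n\nu\pi+n\tau'$ entrywise. Consequently, every matrix $P'$ on the segment from $P^{a,\pi}$ to $P^{a,\tilde\pi}$ satisfies
$$|P^{a,\tilde\pi}-P^{a,\pi}|\le2n\nu P'+2R,$$
where $R\ge0$ has row sums at most $n^2\tau'$.

Fix $T$ rounds of actions and announcements, and move all their matrices $P_t$ linearly to the rounded matrices $\tilde P_t$. At an intermediate point, let $x_t$ be the law of the state, and let $\varphi_t$ be the conditional probability of being in $\top$ after round $T$. The rows of $\tilde P_t-P_t$ sum to zero, so the derivative of $x_T(\top)$ is
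$$\sum_{t,i,j}x_{t-1}(i)\,(\tilde P_t-P_t)(i,j)\,\big(\varphi_t(j)-\varphi_{t-1}(i)\big).$$
Apply Lemma 1, with an extra first step that draws the state from $b$. The derivative has absolute value at most $4n\nu C+2Tn^2\tau'\le\varepsilon$. Since $\gamma^T\le\varepsilon$, rounding raises the true payoff of any play by at most $2\varepsilon$.

Let the evader simulate her strategy from Theorem 2 and round its announcements. Any pursuer who faces the rounded announcements can be simulated by one who sees the original ones. She therefore holds the true payoff to $v_s(b)+12\varepsilon$. By Lemma 3, the announcement game restricted to $\Pi$ has value at most $v_s(b)+17\varepsilon$. By Lemma 3 again, a stationary strategy that is $\varepsilon$-optimal from all states of the restricted game is $23\varepsilon$-optimal in the blind game.

The transition probabilities of the restricted game are rational. They are found by enumerating $O(d^2)$ intervals for $U$ and $2^{O(d^2)}$ roundings. Choose $\beta=(1-2^{-k})^2$ in the permitted range. Split each round into an announcement stage and an action stage, each with reward $\hat x(q)(\top)$ and discount factor $1-2^{-k}$. This is a finite turn-based game with payoff $J$. Compute its values within $\varepsilon2^{-k-1}$ by the cited theorem. A strategy that is greedy for these values is $\varepsilon$-optimal from every state. Replacing $\varepsilon$ by $\varepsilon/23$ completes the proof. ∎
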